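# Voting over random Cholesky orderings in LDA: optimality and the role of treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of linear discriminant rules can be built by fitting a Lasso-penalized modified Cholesky decomposition under many random variable orderings. We ask when the ensemble removes the cost of a random ordering. For sparse, diagonally dominant precision matrices and a fixed number of shifted means, the answer depends on the graph of the precision matrix and on how the rules are combined. Already on forests, a typical ordering can have excess error close to $(\ln p/n)^{1/2}$, and averaging any number of precision estimates does not repair this. The weighted vote of the same rules attains the minimax rate $\ln p/n$ on all graphs of bounded treewidth, with logarithmically many orderings. Among minor-closed graph classes, voting is optimal exactly when the treewidth is bounded, while averaging is optimal up to logarithms exactly when the pathwidth is bounded.

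**Keywords:** Ensemble learning; Fill-in; Minimax rate; Treewidth; Variable ordering

## 1. Introduction

We consider two-class linear discriminant analysis (LDA) when the number of variables $p$ is at least the sample size $n$. The Bayes rule depends on the vector $\Omega\delta$, where $\Omega$ is the precision matrix and $\delta$ is the difference of the class means. There are two main ways to estimate it.

The first treats $\Omega\delta$ as one sparse parameter (Cai and Liu, 2011). Cai and Zhang (2019) found the minimax excess error for this problem. At bounded signal strength it is of order $\ln p/n$ per nonzero coordinate.

The second estimates $\Omega$ and $\delta$ separately (Shao et al., 2011). The modified Cholesky decomposition (MCD) turns the estimation of $\Omega$ into a sequence of regressions (Pourahmadi, 1999; Huang et al., 2006), but requires an ordering of the variables. Zheng et al. (2017) and Kang and Deng (2020) therefore averaged over random orderings. Gao et al. (2023) instead built one LDA rule per ordering and took a weighted vote. Their optimality theorem covers a single base rule when $(\varphi+p)\ln p=o(n)$, where $\varphi$ counts the nonzero Cholesky coefficients. This excludes $p\ge n$, and $\varphi$ itself changes with the ordering. Their ensemble inequality is derived for the squared loss of the averaged labels, so it gives no improved rate for the vote.

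Other work on ensembles does not settle whether such a vote helps. Cannings and Samworth (2017) bounded the excess error of a vote by a multiple of the mean excess error of its members. A bound of this form cannot show a faster rate. Niyazi et al. (2024) compared voting with averaging for randomly projected LDA when the dimensions grow proportionally.

We ask when the vote removes the effect of the ordering, and whether averaging would do as well. We prove that the vote can be minimax optimal although an arbitrarily large fraction of its members, and also their average, attain little better than the square root of the optimal rate. We then determine the minor-closed graph classes on which each ensemble succeeds. To our knowledge, these are the first rates for the Cholesky vote and the first separation between the two ensembles. Treewidth also governs the preconditioned Lasso (Kelner et al., 2021), where the preconditioner is designed from the graph. The orderings here use no information about the graph.

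Section 2 defines the classifiers, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Method

### 2.1. Model and algorithm

Let $X\mid y\sim N(\mu_y,\Sigma)$ for $y\in\{0,1\}$, with equal priors and $n/2$ training observations per class. Write
$$\Omega=(\omega_{jk})=\Sigma^{-1},\quad \delta=\mu_0-\mu_1,\quad \mu=(\mu_0+\mu_1)/2,\quad \Delta^2=\delta^T\Omega\delta .$$
The Bayes rule is $H^*=\mathbb I\{f<0\}$, where $f(x)=(x-\mu)^T\Omega\delta$.

Let $\hat\mu_0,\hat\mu_1$ be the sample means, $\hat\mu$ their midpoint, and $\hat\Sigma$ the pooled covariance matrix with divisor $n$. We study the algorithm of Gao et al. (2023) with a hard-thresholded mean difference, an option they mention. Without thresholding, the squared error of the mean difference alone has order $p/n$.

**Algorithm 1.** The inputs are the training data, a tuning parameter $\lambda$ and an ensemble size $M$.

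*Step 1.* Obtain $\hat\delta$ from $\hat\mu_0-\hat\mu_1$ by setting to zero the entries of absolute value at most $\lambda$.

*Step 2.* Draw independent uniform orderings $\sigma_1,\dots,\sigma_M$. For each ordering $\sigma$, compute $\hat\Omega_\sigma$ as in Section 2.2, and set
$$f_\sigma(x)=(x-\hat\mu)^T\hat\Omega_\sigma\hat\delta,\qquad H_\sigma=\mathbb I\{f_\sigma<0\}.$$

*Step 3.* Let $E_m$ be the training error rate of $H_{\sigma_m}$, and put $w_m=e^{-E_m}/\sum_ie^{-E_i}$. Output
$$H_{\rm vote}=\mathbb I\Big\{\sum_m w_mH_{\sigma_m}>\tfrac12\Big\}.$$

We compare this with $H_{\rm ave}=\mathbb I\{\sum_mw_mf_{\sigma_m}<0\}$, the LDA rule based on the averaged precision estimate. All results also hold for equal weights.

### 2.2. Modified Cholesky decomposition

Fix $\sigma$, and let $S$ be the set of variables preceding $j$. Let row $j$ of $B$ hold the population coefficients in the within-class regression of $X_j$ on $X_S$, and let $D_j$ be the residual variance. With $T=I-B$ and $D=\mathrm{diag}(D_j)$, we have $\Omega=T^TD^{-1}T$.

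Row $j$ of $\hat B$ is any minimizer of
$$\tfrac12\beta^T\hat\Sigma_{SS}\beta-\beta^T\hat\Sigma_{Sj}+\lambda\|\beta\|_1. \tag{1}$$
Set $\hat T=I-\hat B$, $\hat D_j=(\hat T\hat\Sigma\hat T^T)_{jj}$ and $\hat\Omega_\sigma=\hat T^T\hat D^{-1}\hat T$.

Let $G$ be the graph that joins $j\ne k$ when $\omega_{jk}\neq0$. Call two vertices *linked* under $\sigma$ if they are equal, or are joined by a path whose interior vertices all come after both endpoints. This is the classical description of fill-in (Rose et al., 1976).

### 2.3. Weighted voting

For a new observation $x$, put $\zeta=x-\mu-\delta f/\Delta^2$. Within each class, $\zeta$ is uncorrelated with $f$ and has law $N(0,\Sigma-\delta\delta^T/\Delta^2)$. Hence $\zeta$ and $f$ are independent. Each score can be written as
$$f_\sigma=g_\sigma f+u_\sigma^T\zeta+a_\sigma, \tag{2}$$
where
$$u_\sigma=\hat\Omega_\sigma\hat\delta-\Omega\delta,\qquad g_\sigma=1+u_\sigma^T\delta/\Delta^2,\qquad a_\sigma=(\mu-\hat\mu)^T\hat\Omega_\sigma\hat\delta .$$

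Averaging retains the mean of the errors $u_\sigma$, which can be large. Voting behaves differently. A small fraction of orderings create no distant fill-in at the shifted variables. Under bounded treewidth, the distant errors of the other orderings are nearly orthogonal, so they split the vote evenly and the accurate minority decides. This mechanism is known in political science as the miracle of aggregation (Converse, 1990).

## 3. Theoretical properties

Let $\mathcal R(H)$ be the misclassification rate of $H$ minus the Bayes rate, conditional on the data and the orderings. Since $f$ is the posterior log-odds,
$$\mathcal R(H)=E_x\big[\,|\tanh(f/2)|\;\mathbb I\{H\ne H^*\}\big]. \tag{3}$$

**Definition 1.** A tree decomposition of $G$ is a family of vertex sets, called bags, indexed by the nodes of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the smallest possible maximum bag size, minus one. The *pathwidth* is defined in the same way, with the tree required to be a path.

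Fix $\alpha\in(0,1)$, $h\ge1$ and positive integers $d,s$. We use the following conditions.

(C1) For every $j$, $1/h\le\omega_{jj}\le h$ and $\sum_{k\ne j}|\omega_{jk}|\le\alpha\,\omega_{jj}$. The maximum degree of $G$ is at most $d$.

(C2) The support $A$ of $\delta$ has at most $s$ elements, and $1/h\le\|\delta\|_2\le h$.

(C3) We have $p\ge n$ and $K\sqrt{\ln p/n}\le\lambda=o(1)$, where $K=K(\alpha,h)$ is sufficiently large.

All statements are for sufficiently large $n$. The positive constants $c,C$ may depend on the fixed parameters, but not on $n,p,M$ or the particular model. We first give the benchmarks.

**Theorem 1.** *Assume (C1)–(C3), and let $H$ be any of $H_\sigma$, $H_{\rm ave}$ and $H_{\rm vote}$.*

(i) *$E\mathcal R(H)\le C\lambda$.*

(ii) *If $G$ has pathwidth at most $\kappa$, then $E\mathcal R(H)\le C\lambda^2\ln^\kappa(1/\lambda)$.*

(iii) *If $\sigma$ is chosen to place the support of $\hat\delta$ last, then $E\mathcal R(H_\sigma)\le C\lambda^2$.*

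(iv) *Every classification procedure has expected excess error at least $c\ln p/n$ for some model satisfying (C1)–(C2) whose graph has one edge.*

The main result is that the vote reaches the optimal rate with uniformly random orderings.

**Theorem 2.** *Assume (C1)–(C3). If $G$ has treewidth at most $\kappa$, then*
$$E\mathcal R(H_{\rm vote})\le C(\lambda^2+e^{-cM}).$$

The next theorem shows that the vote cannot be replaced by an average. It also shows that the requirements on the ensemble size, the treewidth and the support of $\delta$ cannot be dropped.

**Theorem 3.** *Assume (C3) and fix $\varepsilon\in(0,1)$. There are constants $d,s$ and models satisfying (C1)–(C2) for which the following hold for every $M\ge1$.*

(i) *For a model on a forest, $\mathcal R(H_{\rm ave})\ge\lambda^{1+\varepsilon}$ with probability at least $1-\varepsilon$. The case $M=1$ is a single random ordering.*

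(ii) *For the same model, $E\mathcal R(H_{\rm vote})\ge4^{-M}\lambda^{1+\varepsilon}$.*

(iii) *For a model on a planar graph, $E\mathcal R(H_{\rm vote})\ge\lambda^{1+\varepsilon}$.*

(iv) *If $s$ is instead allowed to grow to $\ln^3(1/\lambda)$, the bound in (iii) holds for a model on a forest.*

By Theorem 2 and part (ii), an ensemble size of order $\ln(1/\lambda)$ is necessary and sufficient for the rate $\lambda^2$.

A graph class is minor-closed if it is preserved by deleting vertices or edges and by contracting edges. Such a class has unbounded pathwidth if and only if it contains every forest. It has unbounded treewidth if and only if it contains every planar graph (Robertson and Seymour, 1983, 1986). Theorems 1–3 therefore give a complete classification.

**Corollary 1.** *Let $r_n=\ln p/n\to0$ with $p\ge n$, and take $\lambda=Kr_n^{1/2}$ and $M=\lceil\ln^2n\rceil$. Over models satisfying (C1)–(C2) with graph in a given minor-closed class, the worst-case expected excess errors are as follows.*

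| Graph class | One random ordering, or $H_{\rm ave}$ | $H_{\rm vote}$ |
|---|---|---|
| Bounded pathwidth | $O(r_n\ln^C(1/r_n))$ | $O(r_n)$ |
| Bounded treewidth, unbounded pathwidth | $r_n^{1/2}$ | $O(r_n)$ |
| Unbounded treewidth | $r_n^{1/2}$ | $r_n^{1/2}$ |

*An entry $r_n^{1/2}$ means that $O(r_n^{1/2})$ holds for all fixed $d,s$, and that no larger exponent does.*

## 4. Discussion

Voting and averaging over the same Cholesky estimates can have different polynomial rates. Pathwidth and treewidth determine where this happens.

The results require diagonal dominance, and the upper bounds require a fixed number of shifted means. The first four precision matrices simulated by Gao et al. (2023) satisfy (C1), but their dense mean vectors fall outside (C2). Theorem 3(iv) shows that some restriction on $s$ is unavoidable. We have not located the threshold between bounded and polylogarithmic $s$. The constants in Theorem 2 grow quickly with $d$ and $s$, and we make no numerical claim for small samples. The lower bounds concern the two ensembles of Section 2 and do not cover estimates that are thresholded again after averaging.

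Gao et al. (2023) also asked how the orderings should be chosen. In our setting, Theorem 1(iii) gives an answer: placing the selected variables last is rate-optimal whatever the treewidth.

## Appendix A

### A.1. Bounds that hold for all orderings

Put $\nu=(1-\alpha)/16$. Let $\mathcal E$ be the event on which:

- all entries of $\hat\Sigma-\Sigma$, $\hat\mu_0-\mu_0$ and $\hat\mu_1-\mu_1$ are at most $\nu\lambda$ in absolute value;
- the fraction of training points with $|f|\le\lambda^{1/3}$ exceeds its expectation by at most $\lambda$.

By (C1), the eigenvalues of $\Omega$ lie in $[(1-\alpha)/h,\,2h]$. The Bernstein and Hoeffding inequalities give $P(\mathcal E^c)\le Cp^2e^{-cn\lambda^2}\le C/p\le C\lambda^2$. It therefore suffices to argue for fixed data in $\mathcal E$. Since $c\le\Delta\le C$, the density of $f$ is bounded above, and is bounded below on $[-1,1]$.

We use the walk expansion of Gaussian models (Malioutov et al., 2006). Let $W_{jk}=-\omega_{jk}/\omega_{jj}$ for $j\ne k$, and $W_{jj}=0$. For $j\in J=S^c$, the coefficient of $X_k$ in the regression of $X_j$ on $X_S$ is
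$$-(\Omega_{JJ}^{-1}\Omega_{JS})_{jk}=\sum_{m\ge0}(W_{JJ}^mW_{JS})_{jk}. \tag{4}$$
The entrywise absolute value $|W|$ is a sub-Markov kernel with row sums at most $\alpha$. The $\ell_1$ norm of the coefficients in (4) is at most the probability that this chain reaches $S$ from $j$, and so is at most $\alpha$.

Apply this bound to the regression of $X_k$ on $X_{S\setminus\{k\}}$. Together with the eigenvalue bounds, it shows that $\Theta=(\Sigma_{SS})^{-1}$ satisfies
$$\sum_{l\ne k}|\Theta_{kl}|\le\alpha\Theta_{kk},\qquad (1-\alpha)/h\le\Theta_{kk}\le\omega_{kk}\le h. \tag{5}$$
In particular, $(1-\alpha)/h\le D_j^{-1}\le h$.

Because $\omega_{jj}|W_{jk}|$ is symmetric, $|W|^m$ has row sums at most $\alpha^m$ and column sums at most $h^2\alpha^m$. By (4), for every ordering,
$$|T|\le Q:=\sum_{m\ge0}|W|^m\quad\text{entrywise}. \tag{6}$$

A diagonally dominant inverse Gram matrix is known to make the Lasso path well behaved (Meinshausen et al., 2007; Duan et al., 2011). The following lemma needs dominance only in the population.

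**Lemma 1.** *On $\mathcal E$, for all $\sigma,j,k$,*
$$|\hat B_{jk}-B_{jk}|\le3h\lambda,\qquad|\hat D_j^{-1}-D_j^{-1}|\le4h^2\lambda .$$
*If $\hat B_{jk}\ne0$, then it has the sign of $B_{jk}$, and*
$$|\hat B_{jk}|\le|B_{jk}|-(1-\alpha)^2\lambda/(2h).$$

**Proof.** Let $\beta,\hat\beta$ be the $j$th rows restricted to $S$. The gradient of the smooth part of (1) at $\beta$ has entries at most $2\nu\lambda$ in absolute value. Convexity gives $\|\hat\beta\|_1\le\|\beta\|_1+2\nu\|\hat\beta-\beta\|_1$, so $\|\hat\beta\|_1\le2$.

The optimality conditions are $\hat\Sigma_{Sj}-\hat\Sigma_{SS}\hat\beta=\lambda z$, where $\|z\|_\infty\le1$ and $z_k=\mathrm{sign}(\hat\beta_k)$ on the support of $\hat\beta$. Hence
$$\beta-\hat\beta=\Theta\xi\quad\text{with}\quad\|\xi-\lambda z\|_\infty\le3\nu\lambda .$$
By (5), $\|\Theta\xi\|_\infty\le3h\lambda$. If $\hat\beta_k\ne0$, then
$$z_k(\beta_k-\hat\beta_k)\ge\Theta_{kk}\lambda\{1-3\nu-\alpha(1+3\nu)\}\ge(1-\alpha)^2\lambda/(2h).$$
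This proves the assertions about $\hat B$. It also shows that $\|\hat\beta\|_1$ and $\|\beta-\hat\beta\|_1$ are at most one. Therefore
$$|\hat D_j-D_j|\le|(\beta-\hat\beta)^T\xi|+4\nu\lambda\le2\lambda,$$
and the remaining bound follows from $D_j\ge1/h$. □

**Lemma 2.** *On $\mathcal E$, the following hold for all orderings.*

(a) *$\|u_\sigma\|_\infty+|a_\sigma|+|g_\sigma-1|\le C\lambda$.*

(b) *For every $r\ge0$, $\sum_{k:\,\mathrm{dist}(k,A)\ge r}|u_{\sigma,k}|\le C(r+1)\alpha^r$. In particular, $\|u_\sigma\|_2^2\le C\lambda$.*

(c) *$(\hat\Omega_\sigma)_{vk}=0$ unless $v$ and $k$ are linked, and $u_{\sigma,k}=0$ unless $k$ is linked to a vertex of $A$.*

(d) *$\max_m|Mw_m-1|\le C\lambda^{1/3}$.*

*For $s\le\ln^3(1/\lambda)$, the same bounds hold with constants polynomial in $s$.*

**Proof.** On $\mathcal E$, $\hat\delta$ is supported on $A$ and $\|\hat\delta-\delta\|_\infty\le2\lambda$. Lemma 1 gives $|\hat T|\le|T|\le Q$, so $|\hat\Omega_\sigma|\le2hQ^TQ$. The matrix $(|W|^i)^T|W|^m$ has column sums at most $h^2\alpha^{i+m}$ and vanishes beyond distance $i+m$. This proves the sum bound in (b) and the bound on $a_\sigma$.

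Next,
$$\hat\Omega_\sigma-\Omega=(\hat T-T)^T\hat D^{-1}\hat T+T^T(\hat D^{-1}-D^{-1})\hat T+T^TD^{-1}(\hat T-T).$$
By Lemma 1 and the bounded column sums of $Q$, every entry is $O(\lambda)$. This completes (a). The inequality $\|u_\sigma\|_2^2\le\|u_\sigma\|_1\|u_\sigma\|_\infty$ completes (b).

If $(\hat\Omega_\sigma)_{vk}\ne0$, then $T_{jv}T_{jk}\ne0$ for some $j$. By (4), there are walks from $j$ to $v$ and to $k$ whose nonterminal vertices equal or follow $j$. Neither $v$ nor $k$ follows $j$. Joining the walks shows that $v$ and $k$ are linked. Adjacent vertices are always linked, so (c) follows.

For (d), write $f_\sigma-f=u_\sigma^T(x-\mu)+a_\sigma$. Its mean square over the training set is
$$u_\sigma^T\hat\Sigma u_\sigma+\tfrac12\sum_y\{u_\sigma^T(\hat\mu_y-\mu)+a_\sigma\}^2\le C\|u_\sigma\|_2^2+\nu\lambda\|u_\sigma\|_1^2+C\lambda^2\le C\lambda .$$
The rules $H_\sigma$ and $H^*$ can differ only where $|f|\le\lambda^{1/3}$ or $|f_\sigma-f|>\lambda^{1/3}$. These points form a fraction at most $C\lambda^{1/3}$ of the training set. All the $E_m$ are thus within $C\lambda^{1/3}$ of one another, which gives (d).

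The parameter $s$ enters only through $\|\delta\|_1+\|\hat\delta\|_1\le C\sqrt s$. This proves the last assertion. □

### A.2. Proof of Theorem 1

By (2), $H_\sigma\ne H^*$ implies $|f|\le2|u_\sigma^T\zeta+a_\sigma|$. The independence of $f$ and $\zeta$, together with (3), gives
$$\mathcal R(H_\sigma)\le C(\|u_\sigma\|_2^2+\lambda^2).$$
The same holds for $H_{\rm ave}$ with $\bar u=\sum_mw_mu_{\sigma_m}$. The vote differs from $H^*$ only if members of total weight at least $1/2$ do, so $\mathcal R(H_{\rm vote})\le2\max_\sigma\mathcal R(H_\sigma)$. For (i)–(iii), it therefore suffices to bound $\|u_\sigma\|_2^2$.

(i) Apply Lemma 2(b).

(ii) Let $N_\kappa(r)$ be the largest size of a ball of radius $r$ in a graph of pathwidth at most $\kappa$ and degree at most $d$. Then $N_0(r)=1$.

Take a path decomposition of such a ball with nonempty bags. There is a walk through the centre, with at most $2r+1$ vertices, that joins the first bag to the last. It meets every bag, so deleting it leaves pathwidth at most $\kappa-1$. In the remaining graph, each vertex is within distance $r$ of a neighbour of the walk. Thus
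$$N_\kappa(r)\le(2r+1)\{1+dN_{\kappa-1}(r)\},$$
and $N_\kappa(r)\le Cr^\kappa$ for $r\ge1$. Now apply Lemma 2(a) within distance $r=\lceil C\ln(1/\lambda)\rceil$ of $A$, and Lemma 2(b) beyond it.

(iii) Under this ordering, a vertex linked to the support of $\hat\delta$ lies in that support or is adjacent to it. Hence $u_\sigma$ has at most $s(d+1)$ nonzero entries, each of size $O(\lambda)$.

(iv) We use a standard Fano argument. For $k=2,\dots,p$, take
$$\mu_0=-\mu_1=e_1/2,\qquad\Omega_k=I-\rho(e_1e_k^T+e_ke_1^T),\qquad\rho=c'\sqrt{\ln p/n}.$$
The Bayes score of model $k$ is $x_1-\rho x_k$. For $k\ne l$, consider the region $|x_1|\le\rho$, $x_k\in[2,3]$, $x_l\in[-3,-2]$. There the two scores have opposite signs and absolute values at least $\rho$. Both mixture densities are at least a constant times the standard normal density. Hence $\mathcal R_k(H)+\mathcal R_l(H)\ge c\rho^2$ for every $H$.

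Each training distribution has Kullback–Leibler divergence at most $Cn\rho^2$ from the one with $\Omega=I$. For small $c'$, Fano's inequality shows that $\arg\min_k\mathcal R_k(H)$ misses the true index with probability at least $1/2$ under some model. This gives the bound. □

### A.3. Proof of Theorem 2

We need one result from graph theory. Its qualitative form is due to Ding and Oporowski (1995), and the bound follows from Theorem 1 of Wood (2009).

**Lemma 3.** *Suppose that $G$ has treewidth at most $\kappa$ and degree at most $d$. Its vertices can be partitioned into parts of size at most $m_0=9(\kappa+1)d$ so that the parts form a forest, two parts being adjacent when an edge of $G$ joins them.*

**Proof of Theorem 2.** Fix data in $\mathcal E$. Generate $\sigma$ by sorting independent uniform variables $U_1,\dots,U_p$ on $[0,1]$ in increasing order.

For $r\ge1$, let $V_r$ be the union of the parts within forest distance $r$ of a part meeting $A$. It contains $A$ and all neighbours of $A$. The forest has degree at most $m_0d$, so $|V_r|\le L^r$ for a constant $L\ge2$. Split
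$$u_\sigma=u_\sigma^{\rm near}+u_\sigma^{\rm far},$$
where the two terms are supported on $V_r$ and on its complement.

*Step 1: an accurate minority.* Put $\gamma=2^{-s(d+1)}$. With probability at least $\gamma$, we have $U_v>1/2$ on $A$ and $U_k\le1/2$ at every neighbour of $A$ outside $A$. A linking path from $A$ must then end as soon as it leaves $A$. By Lemma 2(c),
$$P_U(u_\sigma^{\rm far}=0)\ge\gamma. \tag{7}$$

*Step 2: the distant errors are spread out.* Put $\theta=\gamma/(8s)$ and $\mathcal J=\{U_v\ge\theta\text{ for all }v\in A\}$. Then $P(\mathcal J^c)\le\gamma/8$.

Fix $v\in A$ and $k\notin V_r$ in the same component of $G$. At least $r$ parts lie strictly between their parts in the forest, and every path from $v$ to $k$ meets each of them. If $\mathcal J$ holds and $v,k$ are linked, each such part contains a vertex $j$ with $U_j>\theta$. The parts are disjoint, so
$$P_U(\mathcal J,\ u_{\sigma,k}\ne0)\le\pi_r:=s(1-\theta^{m_0})^r\qquad(k\notin V_r).$$

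Define $\bar e=u_\sigma^{\rm far}/\|u_\sigma^{\rm far}\|_2$ when $\mathcal J$ holds and $u_\sigma^{\rm far}\ne0$. Otherwise set $\bar e=0$. The Cauchy–Schwarz inequality on the support of $\bar e$ gives, for every $z\in\mathbb R^p$,
$$E_U(\bar e^Tz)^2\le\sum_kz_k^2P_U(\bar e_k\ne0)\le\pi_r\|z\|_2^2. \tag{8}$$

*Step 3: the distant errors split the vote.* Let $\psi$ equal one on $(-\infty,0]$, equal zero on $[\eta,\infty)$, and be linear in between. Since $\bar e^T\delta=0$, for each fixed $\bar e\ne0$ the variable $\bar e^T\zeta$ is centred normal with variance $\bar e^T\Sigma\bar e\ge1/(2h)$. We can therefore choose a constant $\eta>0$ such that $E_\zeta\psi(\bar e^T\zeta)\le1/2+\gamma/8$.

Define
$$\Psi(z)=E_U[\psi(\bar e^Tz)\,\mathbb I\{\bar e\ne0\}].$$
By (7), $E\Psi(\zeta)\le(1-\gamma)/2+\gamma/8$. By (8), $\Psi$ has Lipschitz constant at most $\sqrt{\pi_r}/\eta$. The covariance of $\zeta$ has bounded norm, so Gaussian concentration gives
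$$P_\zeta\{\Psi(\zeta)>E\Psi(\zeta)+\gamma/8\}\le e^{-c/\pi_r}.$$
For every $\zeta$ outside this exceptional event,
$$P_U\{(u_\sigma^{\rm far})^T\zeta<0\}\le\Psi(\zeta)+P(\mathcal J^c)\le\tfrac12-\tfrac\gamma8. \tag{9}$$

*Step 4: choice of the radius.* Condition on $f=t\lambda$ with $t\ge L^2$. This does not change the law of $\zeta$. Take $r=\lfloor\ln t/(2\ln L)\rfloor$. Then $|V_r|\le\sqrt t$. Also $1/\pi_r$ grows as a positive power of $t$, so $e^{-c/\pi_r}\le Ct^{-3}$.

By Lemma 2(a), simultaneously for all $\sigma$,
$$|(u_\sigma^{\rm near})^T\zeta+a_\sigma|\le C\lambda(1+\|\zeta_{V_r}\|_1).$$
We have $E(1+\|\zeta_{V_r}\|_1)^6\le Ct^3$. By Markov's inequality, the right side is below $t\lambda/2$ except with probability $Ct^{-3}$. Since $g_\sigma\ge1/2$, a negative score $f_\sigma$ then requires $(u_\sigma^{\rm far})^T\zeta<0$.

Combining this with (9), we obtain
$$P_\sigma\{H_\sigma(x)\ne H^*(x)\}\le\tfrac12-\tfrac\gamma8$$
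outside a set of $\zeta$ of probability $Ct^{-3}$. The case $f=-t\lambda$ follows by reversing signs.

*Step 5: the finite weighted vote.* Given the data and $x$, the $M$ votes are independent. Outside the exceptional set of Step 4, Hoeffding's inequality shows that the fraction disagreeing with $H^*$ is at most $1/2-\gamma/16$, except with probability $e^{-M\gamma^2/128}$. By Lemma 2(d), the total weight of these members is then below $1/2$.

Integrating over $f$ in (3) gives
$$E\mathcal R(H_{\rm vote})\le C\lambda^2\int_0^\infty t\min(1,t^{-3})\,dt+e^{-M\gamma^2/128}+P(\mathcal E^c).$$
The integral is finite, which proves the theorem. □

### A.4. Proof of Theorem 3

Fix integers $b\ge5$ and $\ell\ge2$. Let $\mathbb T$ be the complete $b$-ary tree of depth $\ell$. Its vertices are the pairs $(i,x)$ with $0\le i\le\ell$ and $0\le x<b^i$. The children of $(i,x)$ are $(i+1,bx),\dots,(i+1,bx+b-1)$.

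Obtain $\mathbb D$ from $\mathbb T$ as follows. For $x\le b^i-2$, join $(i,x)$ to $(i,x+1)$ and, if $i<\ell$, also to $(i+1,b(x+1))$. Drawn level by level, $\mathbb D$ is planar and all its bounded faces are triangles.

Both graphs have degree at most $d=b+5$. In both, we call the $N=b^\ell$ vertices at level $\ell$ leaves.

**Lemma 4.** *Fix $\eta\in(0,1)$. Under a uniform ordering, let $Z$ count the leaves linked to the root by a path of length at most $(1+\eta)\ell$. There is $c_0=c_0(b,\eta)>0$ such that*
$$P\{Z\ge c_0(b/2)^\ell\}\ge c_0\ \text{ in }\mathbb T,\qquad P\{Z\ge c_0N\}\ge c_0\ \text{ in }\mathbb D .$$

**Proof.** Generate the ordering as in Section A.3. Call $j$ closed if $U_j\le\theta$, and open otherwise. A path with closed endpoints and open interior links its endpoints.

For $\mathbb T$, take $\theta=1/2$. Count the closed leaves whose ancestors other than the root are all open. This count is distributed as generation $\ell$ of a Galton–Watson process with $\mathrm{Bin}(b,1/2)$ offspring. Its mean is $(b/2)^\ell$ and its variance is at most $(b/2)^{2\ell}$. By the Paley–Zygmund inequality, it reaches half its mean with probability at least $1/8$. The root is independently closed with probability $1/2$. This proves the first claim.

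For $\mathbb D$, we detour around closed clusters in the manner of Antal and Pisztora (1996). Fix a leaf $k$, and let $x_0,\dots,x_\ell=k$ be its tree path from the root. Let $\Gamma_i$ be the closed cluster of $x_i$, which is empty if $x_i$ is open. At most $d^{2m}$ connected sets of size $m$ contain a given vertex, so $P(|\Gamma_i|\ge m)\le(d^2\theta)^m$.

Choose $\theta=\theta(b,\eta)$ small. A union bound and Markov's inequality show that, uniformly in $\ell$, with probability at least $1/2$,
$$|\Gamma_i|<\max\{1,\min(i/2,\ell-i)\}\ \text{ for all }i,\qquad d\sum_i|\Gamma_i|\le\eta\ell. \tag{10}$$

Assume (10), so that $x_0$ and $k$ are open. A cluster $\Gamma_i$ of size $m\ge1$ avoids levels $0,\dots,m$ and level $\ell$. There are $b^m>m$ disjoint descending paths from level $m$ to level $\ell$, so one of them avoids $\Gamma_i$. Since level $\ell$ is a path, $x_0$ and $k$ lie in the same component of $\mathbb D-\Gamma_i$. Let $\partial_i$ be the set of neighbours of $\Gamma_i$ in that component. All its vertices are open.

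The set $\partial_i$ is connected, by the parity argument of Timár (2013). Otherwise, split it into nonempty sets $\partial'$ and $\partial''$ with no edge between them. Every triangle has an even number of edges between $\Gamma_i$ and $\partial'$. Every cycle is a sum of triangular faces modulo two, so it also has an even number. But a cycle that leaves $\Gamma_i$ through $\partial'$, stays in the component, and returns through $\partial''$ has exactly one. This is a contradiction.

Start with the tree path and treat each $i$ in turn. If the current walk meets $\Gamma_i$, then its vertices just before the first visit and just after the last visit lie in $\partial_i$. Replace the segment between them by a path in $\partial_i$. The final walk is open and uses at most $\ell+1+\eta\ell$ distinct vertices.

Thus, with probability at least $1/2$, a path of the required length with open interior exists. Its existence is independent of $U_{x_0}$ and $U_k$, so $EZ\ge\theta^2N/2$. Since $Z\le N$, it follows that $P(Z\ge\theta^2N/4)\ge\theta^2/4$. □

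We now define the models. Put $\alpha_0=\min(\alpha,1/100)$, $\rho=\alpha_0/d$ and $\eta=\varepsilon/4$. Let $\ell$ be the largest integer with $\rho^{(1+\eta)\ell}>3\lambda$. Since $\ln(b/4)/\ln(1/\rho)\to1$ as $b\to\infty$, we can fix $b$ so that, for large $n$,
$$\lambda^{-1+\varepsilon/2}\le(b/4)^\ell\le N\le\lambda^{-1},\qquad c\ln(1/\lambda)\le\ell\le\ln(1/\lambda). \tag{11}$$

Let $G$ consist of $s$ disjoint copies of $\mathbb T$, or of $\mathbb D$, together with isolated vertices. The copies fit because $2sN\le2s\sqrt n\le p$ for the values of $s$ used below. Take $\Omega=I-\rho\,\mathrm{Adj}(G)$, where $\mathrm{Adj}(G)$ is the adjacency matrix. Let $\delta$ equal $s^{-1/2}$ at the roots and zero elsewhere. Conditions (C1)–(C2) hold, and Lemma 1 applies on $\mathcal E$ with $(\alpha_0,1)$ in place of $(\alpha,h)$.

**Lemma 5.** *In these models, on $\mathcal E$, distinct nonadjacent vertices $v,k$ satisfy $(\hat\Omega_\sigma)_{vk}\ge0$. If they are linked by a path of length at most $(1+\eta)\ell$, then $(\hat\Omega_\sigma)_{vk}\ge\lambda/4$.*

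**Proof.** By symmetry, assume that $k$ precedes $v$. By (4) and Lemma 1, $0\le\hat B\le B$. We have
$$(\hat\Omega_\sigma)_{vk}=-\hat B_{vk}/\hat D_v+\sum_j\hat B_{jv}\hat B_{jk}/\hat D_j,$$
and the same expression without hats equals $\omega_{vk}=0$.

If $\hat B_{vk}=0$, nonnegativity is immediate. Otherwise, Lemma 1 gives
$$B_{vk}/D_v-\hat B_{vk}/\hat D_v\ge\{(1-\alpha_0)^3/2-4\alpha_0\}\lambda\ge0.44\lambda .$$
The column sums of $B$ are at most $1/99$. The sum over $j$ therefore differs from its population version by at most
$$\sum_j\{4\lambda B_{jv}B_{jk}+3\lambda(B_{jv}+B_{jk})\}\le0.11\lambda .$$
Hence $(\hat\Omega_\sigma)_{vk}\ge\lambda/4$ whenever $\hat B_{vk}\ne0$. A linking path of the stated length gives $B_{vk}>3\lambda$ by (4), which forces $\hat B_{vk}\ne0$. □

**Proof of Theorem 3.** Fix data in $\mathcal E$, and let $\mathbf 1$ be the indicator vector of all $sN$ leaves. Since $\mathbf 1^T\Omega\delta=0$, the variable $Y=\mathbf 1^T\Omega\zeta/(\mathbf 1^T\Omega\mathbf 1)^{1/2}$ is standard normal. Moreover,
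$$\zeta=Y\,\mathbf 1/(\mathbf 1^T\Omega\mathbf 1)^{1/2}+\zeta',$$
where $f$, $Y$ and $\zeta'$ are independent, and $\zeta'$ is centred normal with covariance at most $\Sigma$.

Let $\tau(u)=\mathbf 1^Tu/(\mathbf 1^T\Omega\mathbf 1)^{1/2}$ be the coefficient of $Y$ in $u^T\zeta$. Let $Z_\sigma$ be the sum over the copies of the counts in Lemma 4. At each root, $\hat\delta_v\ge1/(2\sqrt s)$. Also $\mathbf 1^T\Omega\mathbf 1\le sN$. Lemma 5 therefore gives
$$\tau(u_\sigma)\ge\lambda Z_\sigma/(8s\sqrt N)\ge0. \tag{12}$$

All four parts use the following observation. Let $t\to0$ with $t/\lambda$ at least a positive power of $1/\lambda$. Fix constants $c_1>0$ and $C_1\ge0$. The event
$$F=\{-2t\le f\le-t,\ \ Y\ge(C_1+4)/c_1\}$$
is independent of $\zeta'$ and the orderings, and $E[|\tanh(f/2)|\,\mathbb I_F]\ge ct^2$. By (2) and Lemma 2(a), a base score or an averaged score with error vector $u$ is positive on $F$ whenever
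$$\tau(u)\ge c_1t\quad\text{and}\quad u^T\zeta'\ge-C_1t. \tag{13}$$
The corresponding rule then disagrees with $H^*$.

For (i)–(iii), fix $s$ with $(1-c_0)^s\le\varepsilon/100$. Call an ordering *rich* if the event in Lemma 4 occurs in at least one copy. The copies are ordered independently, so an ordering is rich with probability at least $1-\varepsilon/100$.

(i) Use $\mathbb T$ and $t=\lambda(b/4)^{\ell/2}$. By (12), rich orderings satisfy $\tau(u_\sigma)\ge ct$. By Markov's inequality, at least half of the $M$ orderings are rich with probability at least $1-\varepsilon/50$. Since $w_m\ge1/(eM)$ and every $\tau(u_\sigma)$ is nonnegative, we then have $\tau(\bar u)\ge c_1t$.

Also $P_{\zeta'}(\bar u^T\zeta'\ge0)\ge1/2$. By (3), (11) and (13),
$$\mathcal R(H_{\rm ave})\ge ct^2\ge c\lambda^{1+\varepsilon/2}\ge\lambda^{1+\varepsilon}.$$

(ii) In the same model, let $q(\zeta')$ be the probability over $\sigma$ that $\sigma$ is rich and $u_\sigma^T\zeta'\ge0$. Then $Eq\ge1/4$. By Jensen's inequality, all $M$ members satisfy (13) with probability at least $Eq^M\ge4^{-M}$. Hence $E\mathcal R(H_{\rm vote})\ge c4^{-M}t^2$, which gives the claim.

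(iii) Use $\mathbb D$ and $t=\lambda\sqrt N$. Rich orderings again satisfy $\tau(u_\sigma)\ge c_1t$. By Lemma 2, $u_\sigma$ has at most $2sN$ nonzero entries, so $\|u_\sigma\|_2\le Ct$. For a large constant $C_1$, Chebyshev's inequality shows that each member satisfies (13) with probability at least $0.98$ over $(\sigma,\zeta')$.

By Markov's inequality, at least three quarters of the members satisfy (13) with probability at least $0.92$. Any two weights differ by a factor of at most $e$, so these members carry weight at least $3/(3+e)>1/2$. Hence $E\mathcal R(H_{\rm vote})\ge c\lambda^2N\ge\lambda^{1+\varepsilon}$.

(iv) Use $\mathbb T$ with $s=\ell^3$ and $t=\lambda\sqrt N/\ell^2$. A given leaf is linked to its root with probability $2/\{\ell(\ell+1)\}\ge\ell^{-2}$. Thus $Z_\sigma/N$ is a sum of $s$ independent $[0,1]$-valued variables with total mean at least $\ell$. By the Chernoff bound and (12), $\tau(u_\sigma)\ge t/16$ except with probability $e^{-\ell/8}$.

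Lemma 2 gives $\|u_\sigma\|_2\le\ell^Ct$. Hence $P_{\zeta'}(u_\sigma^T\zeta'\ge-t)\ge1/2+\chi$, where $\chi=\ell^{-C'}$ for a constant $C'$. The fraction of members satisfying (13), with $c_1=1/16$ and $C_1=1$, therefore has mean at least $1/2+\chi/2$. Since this fraction is at most one, it is at least $1/2+\chi/4$ with probability at least $\chi/4$.

By Lemma 2(d) and (11), $\max_m|Mw_m-1|\le\ell^C\lambda^{1/3}=o(\chi)$, so these members then win the vote. It follows that
$$E\mathcal R(H_{\rm vote})\ge c\chi\lambda^2N/\ell^4\ge\lambda^{1+\varepsilon}.\qquad\square$$

## References

Antal, P., Pisztora, A., 1996. On the chemical distance for supercritical Bernoulli percolation. Ann. Probab. 24, 1036–1048.

Cai, T., Liu, W., 2011. A direct estimation approach to sparse linear discriminant analysis. J. Am. Stat. Assoc. 106, 1566–1577.

Cai, T.T., Zhang, L., 2019. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. J. R. Stat. Soc. B 81, 675–705.

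Cannings, T.I., Samworth, R.J., 2017. Random-projection ensemble classification. J. R. Stat. Soc. B 79, 959–1035.

Converse, P.E., 1990. Popular representation and the distribution of information. In: Information and Democratic Processes. University of Illinois Press.

Ding, G., Oporowski, B., 1995. Some results on tree decomposition of graphs. J. Graph Theory 20, 481–499.

Duan, J., Soussen, C., Brie, D., Idier, J., Wang, Y.-P., 2011. A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem. arXiv:1104.3792.

Gao, Z., Wang, X., Kang, X., 2023. Ensemble LDA via the modified Cholesky decomposition. Comput. Stat. Data Anal. 188, 107823.

Huang, J., Liu, N., Pourahmadi, M., Liu, L., 2006. Covariance matrix selection and estimation via penalised normal likelihood. Biometrika 93, 85–98.

Kang, X., Deng, X., 2020. An improved modified Cholesky decomposition approach for precision matrix estimation. J. Stat. Comput. Simul. 90, 443–464.

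Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2021. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Malioutov, D.M., Johnson, J.K., Willsky, A.S., 2006. Walk-sums and belief propagation in Gaussian graphical models. J. Mach. Learn. Res. 7, 2031–2064.

Meinshausen, N., Rocha, G., Yu, B., 2007. Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig. Ann. Stat. 35, 2373–2384.

Niyazi, L.B., Kammoun, A., Dahrouj, H., Alouini, M.-S., Al-Naffouri, T.Y., 2024. An asymptotic study of discriminant and vote-averaging schemes for randomly-projected linear discriminants. J. Mach. Learn. Res. 25 (294), 1–65.

Pourahmadi, M., 1999. Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. Biometrika 86, 677–690.

Robertson, N., Seymour, P.D., 1983. Graph minors. I. Excluding a forest. J. Comb. Theory B 35, 39–61.

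Robertson, N., Seymour, P.D., 1986. Graph minors. V. Excluding a planar graph. J. Comb. Theory B 41, 92–114.

Rose, D.J., Tarjan, R.E., Lueker, G.S., 1976. Algorithmic aspects of vertex elimination on graphs. SIAM J. Comput. 5, 266–283.

Shao, J., Wang, Y., Deng, X., Wang, S., 2011. Sparse linear discriminant analysis by thresholding for high dimensional data. Ann. Stat. 39, 1241–1265.

Timár, Á., 2013. Boundary-connectivity via graph theory. Proc. Am. Math. Soc. 141, 475–480.

Wood, D.R., 2009. On tree-partition-width. Eur. J. Comb. 30, 1245–1253.

Zheng, H., Tsui, K.W., Kang, X., Deng, X., 2017. Cholesky-based model averaging for covariance matrix estimation. Stat. Theory Relat. Fields 1, 48–58.
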